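# LOCAL CONFORMAL COVERAGE VIA A SINGLE BINOMIAL SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main guarantee of Factorized Conformal Prediction says that accurate residual geometry makes the score nearly pivotal, so that one global threshold gives nearly nominal coverage at every query. Its original proof uses the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant. The standard elementary alternative uses two Hoeffding bounds. We give a self-contained proof that imports no concentration inequality. Over-coverage and under-coverage are bounded, term by term, by complementary parts of one binomial expansion, and the comparison needs only the sign of a first derivative. The hypotheses are unchanged, and the calibration error improves from $\sqrt{\log(2/\delta)/(2n)}+2/n$ to $\sqrt{\log(1/\delta)/(2n)}+1/n$.

## 1 INTRODUCTION

Conformal prediction (CP) controls coverage on average over queries and calibration samples. In deployment, the calibration sample is drawn once and each decision concerns one query. A useful *local* guarantee should therefore hold for all queries simultaneously, with high probability over calibration.

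Anonymous (2026), hereafter the *source paper*, proves such a guarantee for Factorized Conformal Prediction (FacCP) in two steps. The *geometry step* (its Thm. 4) bounds the variation of the score law across queries by the error in the learned sets. The *calibration step* (its Thm. 11) converts that variation into a coverage bound. We take these together as its main theorem. The geometry step is a short averaging argument. The difficulty lies in the calibration step, which invokes the sharp Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to control an entire empirical distribution function, although only one order statistic is used.

We replace that inequality with the binomial theorem. Our contributions are:

1. We prove the calibration step from one counting identity and one first derivative, treating both tails in a single sum (Prop. 3).
2. We obtain Thm. 4, Thm. 11, and Cor. 12 of the source paper under their original hypotheses, with a smaller calibration term (Thm. 4 and Cor. 5).

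The simplification is in the calibration step. Our proof of the geometry step condenses the original one, and we claim no new idea there.

## 2 RELATED WORK

Gao et al. (2024) and Laplante (2026) control conditional coverage through the Kolmogorov distance between conditional and marginal score laws. Lemma 3 of Laplante (2026) has the same calibration term as the source paper. Duchi (2025, Cor. 2.1) derives two-sided calibration-conditional coverage from DKW. This route needs the sharp constant of Massart (1990), whose short proof by Reeve (2024) still uses a reverse martingale and a maximal inequality.

Uniform convergence is known to be unnecessary. Vovk (2012, Prop. 2a) reduces under-coverage to a binomial tail and applies the inequality of Hoeffding (1963); see also Duchi (2025, Sec. 2.1) and Pournaderi (2026). Applying this argument to each tail is the simplest earlier proof of the calibration step that we know. We keep its counting identity and dispense with Hoeffding's inequality.

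Two earlier ideas underlie our argument. Comparing binomial probabilities under two success parameters is the classical change-of-measure proof of Chernoff's bound (Arratia & Gordon, 1989; Morin et al., 2017). Chen (2014, Thm. 1) states a version that retains the probability of the event under the comparison law. The closest calculation is that of Henzi & Dümbgen (2023, Sec. 4), who use $u(1-u)\le 1/4$ to show that a beta density divided by a Gaussian density decreases away from the mode. We apply this calculation to individual binomial terms and compare both tails with the *same* binomial law, so that the retained probabilities sum to one. App. B compares the routes in more detail.

## 3 PROBLEM STATEMENT

We use the setting of the source paper and condition throughout on the data $\mathcal D_0$ used to fit the score. A query–response pair $(X,Y)$ has residual $R=T(X,Y)$, with conditional law $P_x^R$ given $X=x$. Queries are assessed on a region $\mathcal X_0$ with $P_X(\mathcal X_0)=1$. Each query carries a measurable, nested, right-continuous family of residual sets $\{\widehat G_a(x)\}_{a\ge0}$. The score is
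$$\widehat S(x,y):=\inf\{a\ge0:T(x,y)\in\widehat G_a(x)\},$$
so $\widehat S(x,y)\le a$ exactly when $T(x,y)\in\widehat G_a(x)$. Its conditional distribution function, marginal distribution function, and *pivotality defect* are
$$F_x(a)=P_x^R(\widehat G_a(x)),\qquad F(a)=\mathbb E[F_X(a)],\qquad \Delta_{\rm piv}:=\sup_{x\in\mathcal X_0,\,a\ge0}|F_x(a)-F(a)|. \tag{1}$$

A calibration sample $\mathcal D_{\rm cal}$ gives scores $S_1,\dots,S_n$, ordered as $S_{(1)}\le\dots\le S_{(n)}$. For $\alpha\in(0,1)$, set
$$k=\lceil(n+1)(1-\alpha)\rceil,\qquad \widehat q_\alpha=S_{(k)},\qquad \widehat C_\alpha(x)=\{y:\widehat S(x,y)\le\widehat q_\alpha\}.$$
For a test pair independent of the calibration sample, the local coverage is
$$\mathbb P\big(Y_{\rm new}\in\widehat C_\alpha(x)\mid X_{\rm new}=x,\mathcal D_0,\mathcal D_{\rm cal}\big)=F_x(\widehat q_\alpha). \tag{2}$$
We want to bound the distance from (2) to $1-\alpha$, uniformly over $\mathcal X_0$.

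## 4 METHOD: A SINGLE BINOMIAL SUM

We state the two hypotheses (Sec. 4.1), locate the calibrated threshold on the probability scale (Sec. 4.2), and deduce local coverage (Sec. 4.3). Complete proofs are in App. A.

### 4.1 Geometry and Calibration Hypotheses

The first hypothesis is Assumption 3 of the source paper. The second collects the conditions of its Thm. 11.

**Assumption 1** (Geometry). *There are nested oracle sets $G_a^\star(x)$, a function $F_0$, and $\varepsilon_{\rm geom}\ge0$ such that, for all $x\in\mathcal X_0$ and $a\ge0$,*
$$P_x^R(G_a^\star(x))=F_0(a),\qquad P_x^R\big(\widehat G_a(x)\,\triangle\,G_a^\star(x)\big)\le\varepsilon_{\rm geom}.$$

**Assumption 2** (Calibration). *The calibration pairs are i.i.d. copies of $(X,Y)$, the marginal score law is continuous (has no atoms), and $k\le n$.*

The individual laws $F_x$ need not be continuous.

### 4.2 From Two Tails to One Sum

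**Proposition 3** (Coverage of an order statistic). *Let $S_1,\dots,S_n$ be i.i.d. with continuous distribution function $F$. Let $1\le k\le n$ and $c=(k-1)/n$. Then, for every $t>0$,*
$$\mathbb P\big(|F(S_{(k)})-c|>t\big)\le e^{-2nt^2}.$$

**Interpretation.** With $b_j(u)=\binom nj u^j(1-u)^{n-j}$, the argument is
$$\mathbb P\big(|F(S_{(k)})-c|>t\big)=\underbrace{\sum_{j<k}b_j(c+t)}_{\text{over-coverage}}+\underbrace{\sum_{j\ge k}b_j(c-t)}_{\text{under-coverage}}\le e^{-2nt^2}\sum_{j=0}^n b_j(c)=e^{-2nt^2}.$$
Each count $j$ occurs exactly once. In its term, the parameter has moved from $c$ by a distance $t$, directly away from the maximizer $j/n$ of $b_j$. Such a move multiplies $b_j$ by at most $e^{-2nt^2}$.

### 4.3 Pivotality and Local Coverage

**Theorem 4** (From geometry to local coverage).

*(i) Under Assumption 1,*
$$\sup_{x\in\mathcal X_0,\,a\ge0}|F_x(a)-F_0(a)|\le\varepsilon_{\rm geom}\qquad\text{and}\qquad\Delta_{\rm piv}\le2\varepsilon_{\rm geom}.$$

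*(ii) Under Assumption 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathcal D_{\rm cal}$,*
$$\sup_{x\in\mathcal X_0}|F_x(\widehat q_\alpha)-(1-\alpha)|\le\Delta_{\rm piv}+\sqrt{\frac{\log(1/\delta)}{2n}}+\frac1n. \tag{3}$$

Part (i) is Thm. 4 of the source paper. By (2), part (ii) implies its Thm. 11, which has $\log(2/\delta)$ and $2/n$ on the right-hand side. When both assumptions hold, $\Delta_{\rm piv}$ in (3) can be replaced by $2\varepsilon_{\rm geom}$.

**Transfer under covariate shift.** A bound that holds at every query survives any reweighting of the queries. This gives Cor. 12 of the source paper with the same improvement.

**Corollary 5** (Shifted queries). *Under Assumption 2, the following holds on the event (3). For every test distribution with queries in $\mathcal X_0$ and the same conditional law of $Y$ given $X$, both local and marginal coverage, given $\mathcal D_{\rm cal}$, differ from $1-\alpha$ by at most the right-hand side of (3).*

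## 5 NUMERICAL COMPARISON

Table 1 evaluates the two calibration terms at sample sizes used in the source paper. Replacing $2/n$ by $1/n$ is a matter of rounding and is also possible with earlier arguments. Replacing $\log(2/\delta)$ by $\log(1/\delta)$ comes from treating the tails together.

| Setting | $n$ | Source paper | Thm. 4(ii) |
|---|---|---|---|
| Autonomous driving | 900 | 0.0475 | 0.0419 |
| Controlled geometry | 10,000 | 0.0138 | 0.0123 |

Table 1: Calibration term added to $\Delta_{\rm piv}$ at $\delta=0.05$, computed from the two formulas.

## 6 CONCLUSION

The local-coverage guarantee of FacCP follows from averaging over queries and one binomial expansion. Since over-coverage and under-coverage use complementary terms of that expansion, proving their bounds together also removes a factor of two from the failure probability.

**Limitations.** As in the source statement, $\alpha$ is fixed before calibration. The DKW argument additionally supplies one event valid for all $\alpha$, which ours does not. Our bound is also not numerically optimal: the exact beta law of $F(\widehat q_\alpha)$ gives tighter intervals, especially for small $\alpha$.

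## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked or independently refereed.

## REFERENCES

Anonymous. Adaptive conformal prediction via learned residual-law retrieval. Submission to ICLR 2027, 2026.

Richard Arratia and Louis Gordon. Tutorial on large deviations for the binomial distribution. *Bulletin of Mathematical Biology*, 51(1):125–131, 1989.

Xinjia Chen. Concentration inequalities from likelihood ratio method. *arXiv:1409.6276*, 2014.

John Duchi. A few observations on sample-conditional coverage in conformal prediction. *arXiv:2503.00220*, 2025.

Ruijiang Gao, Mingzhang Yin, James McInerney, and Nathan Kallus. Adjusting regression models for conditional uncertainty calibration. *Machine Learning*, 113(11):8347–8370, 2024.

Alexander Henzi and Lutz Dümbgen. Various new inequalities for beta distributions. *arXiv:2202.06718*, version 9, 2023.

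Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Félix Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. *arXiv:2605.25852*, 2026.

Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

Pat Morin, Wolfgang Mulzer, and Tommy Reddad. Encoding arguments. *ACM Computing Surveys*, 50(3), 2017. arXiv:1603.08777.

Mehrdad Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. *arXiv:2609.33456*, 2026.

Henry W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. *arXiv:2403.16651*, 2024.

Vladimir Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, PMLR 25, pp. 475–490, 2012. Numbering follows arXiv:1209.2673.

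## A PROOFS

*Proof of Proposition 3.* Since $F$ is continuous and nondecreasing, the variables $F(S_i)$ are i.i.d. uniform on $[0,1]$, and $U:=F(S_{(k)})$ is their $k$th smallest. For $0\le j\le n$, let $b_j(u)=\binom nj u^j(1-u)^{n-j}$ on $[0,1]$, with $0^0=1$, and let $b_j(u)=0$ elsewhere. The event $U>u$ says that fewer than $k$ of the uniforms are at most $u$. As $U$ has no atoms,
$$\mathbb P(|U-c|>t)=\sum_{j<k}b_j(c+t)+\sum_{j\ge k}b_j(c-t). \tag{4}$$

Put $g_j(u):=b_j(u)\,e^{2n(u-c)^2}$, which is continuous on $[0,1]$. For $0<u<1$,
$$\frac1n(\log g_j)'(u)=4(u-c)-\frac{u-j/n}{u(1-u)}. \tag{5}$$
Because $u(1-u)\le1/4$, we can read off the sign:

- If $j<k$ and $u\ge c$, then $u-j/n\ge u-c\ge0$, so (5) is nonpositive.
- If $j\ge k$ and $u\le c$, then $u-j/n\le u-c\le0$, so (5) is nonnegative.

In both cases $g_j(u)\le g_j(c)$. Hence the $j$th term of (4) is at most $e^{-2nt^2}b_j(c)$, trivially so if its argument lies outside $[0,1]$. Summing over $j$ and using $\sum_{j=0}^n b_j(c)=1$ completes the proof. □

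*Proof of Theorem 4.* (i) Fix $a$. The sets $\widehat G_a(x)$ and $G_a^\star(x)$ agree outside a set of $P_x^R$-mass at most $\varepsilon_{\rm geom}$. So every $F_x(a)$ with $x\in\mathcal X_0$ lies in
$$[F_0(a)-\varepsilon_{\rm geom},\;F_0(a)+\varepsilon_{\rm geom}].$$
This interval also contains their average $F(a)$, and it has length $2\varepsilon_{\rm geom}$. Both claims follow.

(ii) Let $c=(k-1)/n$ and $t=\sqrt{\log(1/\delta)/(2n)}$. The definition of $k$ gives
$$-\alpha\le k-1-n(1-\alpha)<1-\alpha,$$
so $|c-(1-\alpha)|\le1/n$. By Prop. 3, $|F(\widehat q_\alpha)-c|\le t$ with probability at least $1-\delta$. On that event, every $x\in\mathcal X_0$ satisfies
$$|F_x(\widehat q_\alpha)-(1-\alpha)|\le|F_x(\widehat q_\alpha)-F(\widehat q_\alpha)|+|F(\widehat q_\alpha)-c|+|c-(1-\alpha)|\le\Delta_{\rm piv}+t+\frac1n.\qquad\square$$

*Proof of Corollary 5.* The shift leaves each $F_x$ unchanged, so local coverage is still $F_x(\widehat q_\alpha)$. Marginal coverage is an average of these values and lies in any closed interval containing them all. □

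## B ADDITIONAL RELATED WORK

**Interpreting Table 2.** Each route is short if its concentration inequality is quoted. Table 2 therefore lists what a self-contained proof of the calibration step must establish. The final rounding and triangle inequality are common to all rows.

| Route | Ingredients | Two-sided failure bound |
|---|---|---|
| DKW (source paper, via Reeve, 2024) | Reverse martingale; maximal inequality; analytic estimates; union bound | $2e^{-2nt^2}$ |
| Hoeffding (Vovk, 2012, on each tail) | Counting; exponential Markov inequality; bound on the Bernoulli moment generating function; optimization; union bound | $2e^{-2nt^2}$ |
| Classical change of measure | Counting; reduction of the likelihood ratio to a boundary count; relative-entropy bound; Pinsker's inequality; union bound | $2e^{-2nt^2}$ |
| Beta density (Henzi & Dümbgen, 2023, Lemma 4.1) | Order-statistic density; sign of a derivative; comparison of normalized tail integrals; union bound | $4\Phi(-2t\sqrt{n-1})$ |
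| Prop. 3 | Counting (4); sign of the derivative (5) | $e^{-2nt^2}$ |

Table 2: Proofs of the calibration step. Here $\Phi$ is the standard normal distribution function.

**Change of measure.** The classical argument first bounds every likelihood ratio in a tail by its value at the boundary count. It then bounds that value by Pinsker's inequality. The derivative (5) does the work of both steps, because its sign is visible for every $j$ at once. In particular, the case $j=k-1$ proves the relevant instance of Pinsker's inequality, so that inequality is not assumed.

**Beta densities.** The Gaussian bound of Henzi & Dümbgen (2023) is sharper than Prop. 3 for some values of $t$. It is centered at the mode $(k-1)/(n-1)$, uses $n-1$ in place of $n$, and is stated for $1<k<n$. Deriving the source theorem from it thus takes a Gaussian tail estimate, an adjustment from $n-1$ to $n$, and a check of the extreme ranks. Working with binomial terms gives the exponent $2nt^2$ directly, for every rank.
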